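# Necessary and Sufficient Conditions for Aleatoric Uncertainty Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleatoric uncertainty is usually recovered by learning the mean and then fitting the residuals, and existing PAC guarantees for general hypothesis classes assume that the mean is learnable. We determine exactly when recovery is possible. For arbitrary bounded mean and variance classes, the variance is PAC-learnable if and only if it is identifiable from mixtures over the parameter sets that the classes jointly shatter. The same theorem holds for any continuous, identifiable target in a compact model with functional nuisance parameters. Its finite-sample form involves a new combinatorial quantity, the confounding dimension. When a small fraction of the responses may be corrupted, our upper and lower sample bounds are both linear in this dimension, up to logarithms. The criterion also separates moment assumptions from likelihood assumptions. If only two moments are specified and the classes are convex, the mean must be learnable wherever two candidate variances disagree. If the standardized noise has a known density with unbounded support, no condition on the mean class is needed.

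## 1 INTRODUCTION

Prediction error has an epistemic part, which more data can remove, and an aleatoric part, which it cannot. In the heteroscedastic regression model

$$Y=\mu(X)+\xi(X),\qquad \mathbb E[\xi(X)\mid X]=0,$$

the aleatoric part is the function $v(x)=\mathrm{Var}(Y\mid X=x)$. Zhang et al. (2023) studied its recovery as a PAC problem with a mean class $\mathcal F$ and a variance class $\mathcal G$. They proved that Gaussian likelihood and moment matching both succeed when the two classes have finite pseudo-dimension and an accurate estimate of the mean is supplied.

The separation of the two kinds of uncertainty matters most when the mean has not been learned, and there the answer is delicate. Suppose the variance is an unknown constant in $[1,2]$ and the domain is infinite.

If $\mathcal F$ consists of all $\pm1$-valued functions, the mean is unlearnable, yet $Y^2-1$ is an unbiased estimate of the variance. Adding the single function $0$ to $\mathcal F$ makes recovery impossible, because random signs with noise variance $1$ imitate a zero mean with noise variance $2$. If the noise is known to be Gaussian, recovery becomes possible again.

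We show that this kind of imitation is the only obstruction. A class that shatters many points can make its values at those points look like independent random draws, so the learner observes a mixture. Recovery is possible exactly when all such mixtures identify the target.

**Summary of Contributions.**

- We characterize PAC-learnability of the variance for every pair of bounded classes (Theorem 1). The result covers general noise models, coupled mean and variance classes, and other targets such as conditional entropy.
- We bound the sample complexity from both sides by the confounding dimension (Theorem 2). Both bounds are linear in the dimension under corruption. For clean data the dependence lies between square-root and linear, and both extremes occur.
- When only two moments are specified, we obtain sample complexity $\tilde O(D/\varepsilon)$ for an explicit dimension $D$. It never exceeds the sum of the two pseudo-dimensions and can be finite for unlearnable means. Its finiteness is necessary for convex classes (Theorem 3).
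- When the noise density is known, the mean class is irrelevant to learnability, for every variance range, if and only if the noise is unbounded (Theorem 4).

## 2 RELATED WORK

### 2.1 Residual-Based Methods

The bounds of Zhang et al. (2023) have order $(d_P(\mathcal F)+d_P(\mathcal G))/\varepsilon^2$, where $d_P$ is the pseudo-dimension. Orthogonal statistical learning (Foster and Syrgkanis, 2023) gives fast rates for general targets, with a second-order dependence on the nuisance error. These are sufficient conditions, and for the variance both require a consistent estimate of the mean. We know of no earlier necessary and sufficient condition for general classes.

### 2.2 Variance Estimation with a Rough Mean

For Hölder classes, the effect of the mean on minimax rates is studied by Wang et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Kong and Valiant (2018) estimate the noise in isotropic linear models with fewer samples than learning requires. Kotekal (2024) treats a constant Gaussian variance with arbitrary bounded means.

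The use of a random mean to imitate noise comes from this literature; see also the birthday-type bound of Frongillo et al. (2018). Treating incidental parameters as a mixture goes back to Kiefer and Wolfowitz (1956). Our main contribution is the converse: when no such construction exists, a learner does.

### 2.3 Combinatorial Dimensions and Tests

Fat-shattering characterizes learnability of a conditional mean (Alon et al., 1997). Hu and Peale (2023) introduced mutual dimensions for a source class and a benchmark class. Our jointly shattered sets resemble the independence tuples of Kerr and Li (2007).

Three tools are borrowed. The counting argument of Lemma 3 adapts the disambiguation of partial concept classes by Alon et al. (2021); Hanneke et al. (2026) use an argument of this kind for set-valued labels. Building estimators from tests between convex sets follows Le Cam (1973) and Birgé (2006). The passage from the sample to the population is a symmetrization as in Bartlett (1998). That corruption can remove a square-root saving is known from mean testing (Canonne et al., 2023).

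## 3 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, $P\phi=\int\phi\,dP$, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors. The domain $\mathcal X$ is countable, which serves only to avoid measurability conditions.

**Problem Setup.** Each parameter $\theta\in\Theta$ has a target value $T\theta\in\mathbb R$ and a set $\mathcal P_\theta$ of permitted response laws on a Polish space $\mathcal Y$. Let $\mathcal H$ be any nonempty class of functions $\mathcal X\to\Theta$.

A data-generating process (DGP) consists of a law for $X$, a hypothesis $h^\star\in\mathcal H$, and a conditional law of $Y$ in $\mathcal P_{h^\star(x)}$ for each $x$. All three are unknown. The learner receives $n$ i.i.d. pairs. Under *$k$-corruption*, an adversary who knows the DGP and the sample first replaces up to $k$ responses; the learner knows $k$.

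**Assumption 1.** *$(\Theta,\rho)$ is a compact metric space, and each $\mathcal P_\theta$ is nonempty, convex and weakly compact. For all $\theta,\theta'$:*

1. *$|T\theta-T\theta'|\le\rho(\theta,\theta')$;*
2. *every law in $\mathcal P_\theta$ is within total variation $\rho(\theta,\theta')$ of a law in $\mathcal P_{\theta'}$;*
3. *if $\mathcal P_\theta\cap\mathcal P_{\theta'}\ne\emptyset$, then $T\theta=T\theta'$.*

This places no restriction on $\mathcal H$. For variance recovery we take $\Theta=[-1,1]\times[m,M]$ with $0<m<M$, the target $T(\mu,v)=v$, and $\mathcal H=\mathcal F\times\mathcal G$. We consider two noise models.

- **Moment model.** $\mathcal P_{\mu,v}$ contains all laws on $[-B,B]$ with mean $\mu$ and variance $v$, where $B=1+\sqrt M$. This includes the DGPs of Zhang et al. (2023), who assume $|\xi|\le\sqrt M$. Our lower bounds refer to the full model.
- **Likelihood model.** $\mathcal P_{\mu,v}$ contains only the law of $\mu+\sqrt v\,U$, where $U$ has a known density with mean $0$ and variance $1$.

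Both satisfy Assumption 1 (Lemma 2). So does classification with finitely many labels, with $\Theta$ the simplex, $T$ the entropy, and $\rho(\theta,\theta')=\mathrm{TV}(\theta,\theta')+|T\theta-T\theta'|$.

**Definition 1.** The target is *PAC-learnable* if for all $\varepsilon,\delta>0$ there are $n$ and an estimator $\hat T$ such that, for every DGP and without corruption, $\mathbb E_X(\hat T(X)-Th^\star(X))^2\le\varepsilon$ with probability at least $1-\delta$.

### 3.1 Complexity of Function Classes

For nonempty $A,A'\subseteq\Theta$, let $\mathcal M(A)$ be the convex hull of $\bigcup_{\theta\in A}\mathcal P_\theta$, and put

$$\Delta(A,A')=\inf_{P\in\mathcal M(A),\,P'\in\mathcal M(A')}\mathrm{TV}(P,P'),\qquad \mathrm{osc}(A)=\sup_A T-\inf_A T.$$

The quantity $\Delta$ concerns one response and involves neither $\mathcal X$ nor $\mathcal H$. Let $\eta_0(\gamma)$ be the infimum of $\Delta(\{\theta\},\{\theta'\})$ over $|T\theta-T\theta'|\ge\gamma$. It is positive for $\gamma>0$ (Lemma 1).

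**Definition 2 (Joint shattering).** $\mathcal H$ *$\eta$-realizes* nonempty sets $A_1,\dots,A_d$ on distinct points $x_1,\dots,x_d$ if, for every $(\theta_i)\in\prod_iA_i$, some $h\in\mathcal H$ has $\rho(h(x_i),\theta_i)\le\eta$ for all $i$. A pair $(A,A')$ is *jointly shattered* if, for all $d$ and $\eta>0$, there are $d$ points on which $\mathcal H$ $\eta$-realizes both $(A,\dots,A)$ and $(A',\dots,A')$.

**Definition 3 (Confounding dimension).** $\mathrm{cd}(\gamma,\eta)$ is the supremum of all $d$ for which there are $d$ points and finite sets $(A_i)$ and $(A_i')$, both $\eta$-realized on those points, with

$$\Delta(A_i,A_i')\le\eta\quad\text{and}\quad\mathrm{osc}(A_i\cup A_i')\ge\gamma\qquad\text{for all }i\in[d].$$

A real-valued class *shatters* $x_1,\dots,x_d$ at levels $a_i<b_i$ if, for every $J\subseteq[d]$, some member is at least $b_i$ at $x_i$ for $i\in J$ and at most $a_i$ at $x_i$ for $i\notin J$. The fat-shattering dimension $\mathrm{fat}_\gamma$ is the supremum of such $d$ with $b_i-a_i\ge2\gamma$ for all $i$.

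**Definition 4 (Masking dimension).** $\mathrm{md}_\gamma(\mathcal F,\mathcal G)$ is the supremum of all $d$ for which $\mathcal F$ shatters some $x_1,\dots,x_d$ at levels $a_i<b_i$, and there are $f_0\in\mathcal F$ and $g,g'\in\mathcal G$ with

$$(f_0(x_i)-a_i)(b_i-f_0(x_i))\ge\gamma\quad\text{and}\quad|g(x_i)-g'(x_i)|\ge\gamma\qquad\text{for all }i.$$

We set $D_\gamma=\mathrm{fat}_\gamma(\mathcal G)+\mathrm{md}_\gamma(\mathcal F,\mathcal G)$.

The product in Definition 4 is the variance of an $\{a_i,b_i\}$-valued variable with expectation $f_0(x_i)$. It measures how much noise the mean can imitate. Since $\mathrm{md}_\gamma\le\mathrm{fat}_{\sqrt\gamma}(\mathcal F)$, we have $D_\gamma\le d_P(\mathcal F)+d_P(\mathcal G)$.

## 4 MAIN RESULTS

**A Road Map.** An unlearnable class can have exponentially many behaviors on a sample, so it has no useful net. We instead cover the *pairs* of hypotheses by few rectangles, each handled by one test (Proposition 1). These tests give an estimator (Proposition 2). All proofs are in the appendices.

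A *$(u,\lambda)$-separating cover* on $x_1,\dots,x_n$ is a family of rectangles $H\times H'$ covering $\mathcal H\times\mathcal H$. Each rectangle comes with a set $I\subseteq[n]$ and measurable functions $\phi_i$ on $\mathcal Y$, $i\in I$, each with range in an interval of length one. For all $(h,h')\in H\times H'$ we require:

- if $i\notin I$, then $|Th(x_i)-Th'(x_i)|\le u$;
- if $i\in I$, then $P\phi_i\le-\lambda$ for all $P\in\mathcal P_{h(x_i)}$, and $P'\phi_i\ge\lambda$ for all $P'\in\mathcal P_{h'(x_i)}$.

**Proposition 1 (Small Separating Covers).** *Suppose Assumption 1 holds, $0<\eta\le\min(\gamma,1)$, $\eta<\eta_0(\gamma)$ and $d=\mathrm{cd}(\gamma,\eta)<\infty$. Let $K$ be the size of an $\eta/4$-net of $\Theta$. Every sequence of $n$ points has a $(2\gamma,\eta/4)$-separating cover of size at most $\exp(4K^2d\log^2(1+nK^2))$.*

Given a cover on the sample and a threshold $L$, the *elimination rule* examines each rectangle with $|I|>L$. It discards $H$ if $\sum_{i\in I}\phi_i(Y_i)\ge0$, and discards $H'$ otherwise. It returns any surviving hypothesis, or an arbitrary one if none survives.

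**Proposition 2 (Statistical Error of Elimination).** *Suppose every sequence of at most $2n$ points has a $(u,\lambda)$-separating cover of size at most $e^\Lambda$, where $0<\lambda\le1$. Put $L=2k/\lambda+2\lambda^{-2}(\Lambda+\log(4/\delta))$. Under $k$-corruption, with probability at least $1-\delta$, $h^\star$ survives and every survivor $h$ satisfies*

$$\mathbb P_X\big(|Th-Th^\star|>2u\big)\le 8L/n.$$

**Theorem 1 (Characterization of Learnability).** *Under Assumption 1, the following are equivalent for every class $\mathcal H$.*

*(a) The target is PAC-learnable.*

*(b) Whenever $(A,A')$ is jointly shattered and $\Delta(A,A')=0$, the target $T$ is constant on $A\cup A'$.*

*(c) For every $\gamma>0$ there is $\eta>0$ with $\mathrm{cd}(\gamma,\eta)<\infty$.*

Pairs with $A=A'$ give the classical requirement that the target values cannot be shattered. The remaining pairs account for the entire effect of the nuisance.

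**Theorem 2 (Upper and Lower Risk Bounds).** *Suppose Assumption 1 holds, and consider $k$-corruption with $k\ge0$.*

*(i) With $\gamma,\eta,d,K$ as in Proposition 1, the elimination rule returns $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,*

$$\mathbb P_X\big(|T\hat h-Th^\star|>4\gamma\big)\le C\left(\frac{k}{\eta n}+\frac{K^2d\log^2(2nK)+\log(2/\delta)}{\eta^2n}\right).$$

*(ii) Suppose $\eta\le\gamma/12$, $\mathrm{cd}(\gamma,\eta)\ge d$, $n\le d/6$ and $3n^2/d+6\eta n\le k+1$. For every estimator there are a DGP and an adversary such that, with probability at least $1/4$,*

$$\mathbb P_X\big(|\hat T-Th^\star|\ge\gamma/12\big)\ge1/4.$$

**Remark 1.** Let $n^\star(\gamma,\alpha)$ be the least $n$ at which some estimator guarantees $\mathbb P_X(|\hat T-Th^\star|\ge\gamma)\le1/8$ with probability $7/8$ under $\lfloor\alpha n\rfloor$-corruption. For $\alpha>0$ below a universal multiple of $\min(1,\gamma,\eta_0(\gamma/5))$, Theorem 2 gives

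$$\frac\alpha6\,\mathrm{cd}\!\left(12\gamma,\frac\alpha{12}\right)\ \le\ n^\star(\gamma,\alpha)\ \le\ \tilde O\!\left(\frac{K^2}{\alpha^2}\Big(1+\mathrm{cd}\Big(\frac\gamma5,C\alpha\Big)\Big)\right).$$

Here $K$ does not depend on $\mathcal H$, and $K=O_{m,M}(\alpha^{-2})$ in the moment model. For clean data, part (ii) gives the lower bound $\min\{\sqrt{d/6},\,1/(12\eta)\}$.

**Theorem 3 (Recovery in the Moment Model).**

*(i) For all $\mathcal F,\mathcal G$ and $0<\gamma\le M$, there is an estimator $\hat v\in\mathcal G$ such that, with probability at least $1-\delta$,*

$$\mathbb E_X(\hat v-v^\star)^2\le400\gamma^2+C(1+M)^2\,\frac{D_\gamma+\log(2/\delta)}{n}\,\log^3\!\Big(2+\frac{n(1+M)}\gamma\Big).$$

*(ii) Suppose that $\mathcal F$ and $\mathcal G$ are convex, or that $M-m\ge1$ and $\mathcal G$ contains all constants in $[m,M]$. Then the variance is PAC-learnable if and only if $D_\gamma<\infty$ for all $\gamma>0$.*

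*(iii) For convex $\mathcal F$,*

$$\mathrm{md}_\gamma(\mathcal F,\mathcal G)=\sup_{g,g'\in\mathcal G}\ \mathrm{fat}_{\sqrt\gamma}\big(\mathcal F\text{ restricted to }\{|g-g'|\ge\gamma\}\big).$$

**Remark 2.** Taking $\gamma=\sqrt\varepsilon/30$ gives sample complexity $\tilde O((1+M)^2(D_\gamma+\log(2/\delta))/\varepsilon)$, with no sample splitting and no accuracy requirement on the mean. A $1/\varepsilon$ rate for finite pseudo-dimension is also available by localization. What is new is that $\mathrm{md}_\gamma$ replaces the complexity of $\mathcal F$. For learnable nonparametric means, orthogonal estimators can have a better exponent than (i).

**Theorem 4 (Recovery in the Likelihood Model).** *If $U$ is unbounded, then for every mean class $\mathcal F$, the variance is PAC-learnable if and only if $\mathrm{fat}_\gamma(\mathcal G)<\infty$ for all $\gamma>0$.*

*If instead $\sqrt M\,|U|\le1$ almost surely, $\mathcal X$ is infinite and $\mathcal F=[-1,1]^{\mathcal X}$, then no $\mathcal G$ containing two distinct constants permits PAC learning.*

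## 5 EXAMPLES

All examples use the moment model.

**Part I: learnability.** If $\mathcal F$ takes at most two values at each point, then $\mathrm{md}_\gamma=0$, because Definition 4 needs three. Theorem 3 then gives the same bound as for a known mean.

Now let $\mathcal X$ be infinite, $\mathcal F=\{0\}\cup\{\pm1\}^{\mathcal X}$, and $\mathcal G$ the constants in $[m,M]$. The jointly shattered pairs are exactly those whose members have the form $\{(0,v)\}$ or $S\times\{v\}$ with $S\subseteq\{\pm1\}$. Mixtures over these sets have second moments $v$ and $1+v$, respectively. Hence $\Delta=0$ with unequal variances requires a variance gap of exactly one, and mixing the two signs equally achieves it.

By Theorem 1, the variance is learnable if and only if $M-m<1$. In both cases $D_\gamma=\infty$ for small $\gamma$. So Theorem 3(ii) needs some hypothesis on the classes, whereas Theorem 1 does not.

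**Part II: clean sample complexity.** Let $m=1$, $M=2$, and let $\mathcal G$ consist of the constants $1$ and $2$. Fix $\gamma\le1/2$.

*Square-root dependence.* Let $\mathcal F=[-1,1]^{[N]}$. The sets $\{\pm1\}\times\{1\}$ and $\{(0,2)\}$ show that $\mathrm{cd}(\gamma,\eta)=N$ for all $\eta$. A batch of $O(\sqrt N)$ samples contains a repeated input with high constant probability. Its two responses give the bounded unbiased estimate $(Y-Y')^2/2$. A constant number of batches suffices, so $n^\star(\gamma,0)=O(\sqrt N)$.

*Nearly linear dependence.* Let $\mathcal X$ be a field whose size $q\in[4N^2,8N^2)$ is a power of two. Fix a balanced map $\chi:\mathcal X\to\{\pm1\}$. Let $\mathcal F$ consist of $0$ and all $\chi\circ p$ with $p$ a polynomial of degree less than $N$.

Hypotheses take only six values. For small $\eta$, at each point in Definition 3, one of $A_i,A_i'$ must therefore approximate two of these values. Thus $2^{\mathrm{cd}(\gamma,\eta)/2}\le|\mathcal H|$, and $\mathrm{cd}(\gamma,\eta)=O(N\log N)$.

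With probability at least $7/8$, $N$ uniform inputs are distinct, and a random $p$ then gives independent signs. With Rademacher noise, each response is a sum of two independent signs. This law is also permitted for $(\mu,v)=(0,2)$, so $n^\star(\gamma,0)>N$.

## 6 CONCLUSION & FUTURE WORKS

Distribution-free recovery of aleatoric uncertainty reduces to an identifiability question about a single response, and one elimination procedure succeeds whenever any estimator does. The results assume a well-specified compact model, and the procedure is not computationally efficient. We have not optimized the powers of $K$ and $\eta$. Section 5 shows that determining the exact clean sample complexity of each class requires more information than the confounding dimension.

## A PRELIMINARIES

**Lemma 1.** *Under Assumption 1, $\Delta$ is 1-Lipschitz in each argument for the Hausdorff distance, and $\eta_0(\gamma)>0$ for $\gamma>0$. For finite $A,A'$, the infimum defining $\Delta$ is attained, and*

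$$\Delta(A,A')=\sup_\psi\Big(\min_{P'\in\mathcal M(A')}P'\psi-\max_{P\in\mathcal M(A)}P\psi\Big),\tag{1}$$

*where $\psi$ ranges over continuous functions $\mathcal Y\to[0,1]$.*

*Proof.* The Lipschitz property follows by applying part 2 of Assumption 1 to each component of a mixture.

For finite $A$, the set $\mathcal M(A)$ is the convex hull of finitely many compact convex sets, so it is weakly compact. Also $\mathrm{TV}(P,P')=\sup_\psi(P'\psi-P\psi)$, which is weakly lower semicontinuous. Hence the infimum is attained.

By Sion (1958), $\min\sup=\sup\min$ for a separately affine and continuous function on two convex sets when the minimization is over a compact set. This gives (1).

Finally, $\Delta(\{\theta\},\{\theta'\})$ is continuous on the compact set $\{|T\theta-T\theta'|\ge\gamma\}$. It is positive there by attainment and part 3 of Assumption 1. ∎

**Lemma 2.** *Both noise models satisfy Assumption 1 for a metric inducing the Euclidean topology. In the moment model it can be taken to be a multiple of the Euclidean metric.*

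*Proof.* Convexity, weak compactness and part 3 are immediate.

In the likelihood model, let $\rho$ be the Euclidean distance plus the total variation distance between the two laws. Translation and dilation are continuous in $L^1$, so the topology is Euclidean.

In the moment model, the attainable values of $(\mathbb EY,\mathbb EY^2)$ form the set $\{(a,q):a^2\le q\le B^2\}$. The points $z=(\mu,\mu^2+v)$ form a compact subset of its interior, at some distance $r_0>0$ from its boundary.

Take two such points with $s=\|z'-z\|>0$, and a law $P$ with moments $z$. Choose $Q$ with moments $z'+r_0(z'-z)/s$. Then $(r_0P+sQ)/(r_0+s)$ has moments $z'$ and is within total variation $s/r_0$ of $P$. Since $z$ is Lipschitz in $(\mu,v)$, a large multiple of the Euclidean metric works. ∎

## B TECHNICAL LEMMAS

Let $\Sigma$ be a finite alphabet. Fix $r\ge2$ and a family of *forbidden* subsets of $\Sigma$, each of size between $2$ and $r$. A *cube* of $V\subseteq\Sigma^n$ is a set $S\subseteq[n]$ together with forbidden sets $(E_i)_{i\in S}$ such that $\prod_{i\in S}E_i\subseteq V|_S$. Its dimension is $|S|$. The empty cube counts exactly when $V\neq\emptyset$.

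**Lemma 3 (Covering by Boxes).** *If every cube of $V$ has dimension at most $d$, then $V$ is covered by at most $\exp(r^2d\log^2(1+n|\Sigma|))$ boxes $\prod_iR_i$ in which no side $R_i$ contains a forbidden set.*

*Proof.* For $W\subseteq V$, let $s_i(W)$ count its cubes with $S\subseteq\{i,\dots,n\}$. There are at most $|\Sigma|^r$ forbidden sets, so $s_1(V)\le(1+n|\Sigma|)^{rd}$.

Fix $i$, write $W_a=\{w\in W:w_i=a\}$, and define

$$R_i(W)=\{a:s_{i+1}(W_a)>(1-1/r)\,s_i(W)\}.$$

We claim that $R_i(W)$ contains no forbidden set. Let $E$ be forbidden, with $c=|E|$. Let $\tau$ count the cubes within $\{i+1,\dots,n\}$ that are common to all $W_a$, $a\in E$. Each extends to a cube of $W$ with side $E$ at $i$, so $s_i(W)\ge s_{i+1}(W)+\tau$. Every other cube belongs to at most $c-1$ of these $W_a$. Therefore

$$\sum_{a\in E}s_{i+1}(W_a)\le(c-1)s_{i+1}(W)+\tau\le(c-1)s_i(W)\le c\,(1-1/r)\,s_i(W),$$

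which proves the claim.

Given $w\in V$, start with $W=V$ and process $i=1,\dots,n$. If $w_i\in R_i(W)$, set $R_i=R_i(W)$ and keep $W$. Otherwise record the exception $(i,w_i)$, set $R_i=\{w_i\}$, and replace $W$ by $W_{w_i}$. The resulting box contains $w$, has no forbidden set in any side, and is determined by the exceptions.

The potential $s_i(W)$ never increases, and it stays at least one because $w\in W$. Each exception multiplies it by at most $1-1/r$. So there are at most $r\log s_1(V)\le r^2d\log(1+n|\Sigma|)$ exceptions, each with $n|\Sigma|$ possible values. Counting the possible records gives the bound. ∎

**Lemma 4 (Two-Valued Patterns).** *Let $\mathcal R$ be a class with values in a compact interval.*

*(a) Fix $\omega>0$ and $d$. Suppose $\mathcal R$ shatters sufficiently many points at levels with $b_i-a_i>2\omega$. Then there are $d$ of these points and two numbers $a',b'$ in the interval, with $a'\le a_i+\omega$ and $b'\ge b_i-\omega$ at those points, such that $\mathcal R$ approximates every pattern in $\{a',b'\}^d$ on them to within $\omega$.*

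*(b) If $\mathcal R$ is convex and shatters $x_1,\dots,x_d$ at levels $a_i<b_i$, then its restriction to these points contains $\prod_i[a_i,b_i]$.*

*Proof.* (a) Round monotonically to a finite grid $\Sigma$ in the interval, with error at most $\omega$. By the pigeonhole principle, the rounded levels equal the same pair $a<b$ at $N$ points, where $N$ is as large as we wish. Forbid all grid pairs $\{a',b'\}$ with $a'\le a$ and $b'\ge b$.

Each box from Lemma 3 contains at most one of the $2^N$ rounded shattering functions. Hence the largest cube dimension $d'$ satisfies $N\log2\le4d'\log^2(1+N|\Sigma|)$. For large $N$, a largest cube has $d$ identical sides.

(b) If some $z$ in the box lay outside the convex hull of the $2^d$ shattering vectors, some $w$ would satisfy $\langle w,f\rangle<\langle w,z\rangle$ for all of them. The vector for $J=\{i:w_i\ge0\}$ contradicts this. ∎

## C PROOFS OF THE MAIN RESULTS

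### Proof of Proposition 1

Let $\pi$ map $\Theta$ to a nearest point of the net, and let $\Sigma$ be the set of ordered pairs of net points. Put

$$V=\big\{(\pi h(x_i),\pi h'(x_i))_{i\in[n]}:h,h'\in\mathcal H\big\}.$$

Forbid a nonempty $E\subseteq\Sigma$ if $|E|\le2K$ and its two projections $A,A'$ satisfy $\Delta(A,A')\le\eta$ and $\mathrm{osc}(A\cup A')\ge\gamma$. No singleton is forbidden, because $\eta<\eta_0(\gamma)$.

The points indexed by a cube are distinct, since its sides have at least two elements and vary independently. Both sequences of projections are $\eta/4$-realized on these points. Every cube therefore has dimension at most $d$, and Lemma 3 with $r=2K$ gives the stated number of boxes.

Fix a box, and let $A_i,A_i'$ be the projections of its side $R_i$. Define

$$H=\{h:\pi h(x_i)\in A_i\ \forall i\},\quad H'=\{h:\pi h(x_i)\in A_i'\ \forall i\},\quad I=\{i:\Delta(A_i,A_i')>\eta\}.$$

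These rectangles cover $\mathcal H\times\mathcal H$.

Let $i\notin I$. Some subset of $R_i$ of size at most $2K$ has the same two projections. It is not forbidden, so $\mathrm{osc}(A_i\cup A_i')<\gamma$. Thus $|Th(x_i)-Th'(x_i)|\le\gamma+\eta/2\le2\gamma$ on $H\times H'$.

Let $i\in I$. By (1), there are a continuous $\psi_i:\mathcal Y\to[0,1]$ and a constant $c_i$ such that $\phi_i=\psi_i-c_i$ has expectation at most $-\eta/2$ on $\mathcal M(A_i)$ and at least $\eta/2$ on $\mathcal M(A_i')$. Undoing the rounding costs at most $\eta/4$ on each side, by Assumption 1. ∎

### Proof of Proposition 2

*The truth survives.* Condition on the inputs, and take a rectangle with $|I|>L$ and $h^\star\in H$. By Hoeffding's inequality, the uncorrupted responses satisfy

$$\mathbb P\Big(\sum_{i\in I}\phi_i(Y_i)\ge-\lambda|I|/2\Big)\le e^{-\lambda^2|I|/2}\le e^{-\Lambda}\delta/4.$$

Corruption changes the sum by at most $k\le\lambda|I|/2$. The case $h^\star\in H'$ is symmetric. So $h^\star$ survives with probability at least $1-\delta/2$.

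*Survivors are accurate on the sample.* Write $Z_h=|Th-Th^\star|$. If $h$ and $h^\star$ both survive, a rectangle containing $(h,h^\star)$ must have $|I|\le L$. Hence $Z_h>u$ at no more than $L$ sample positions.

*From the sample to the population.* Let $\mathcal E$ be the event that some $h$ has $Z_h>u$ at no more than $L$ sample positions, while $\mathbb P_X(Z_h>2u)>8L/n$. Draw independent copies $X_1',\dots,X_n'$ of the inputs. Given $\mathcal E$ and a witness $h$, at least $4L$ of the copies have $Z_h>2u$ with probability at least $1/2$, by Chebyshev's inequality and $L\ge1$.

Now fix the $2n$ points and a separating cover on them, and swap each pair $(X_i,X_i')$ independently with probability $1/2$. The sets $H\cap H'$, which we call cells, cover $\mathcal H$. A nonempty cell has $I=\emptyset$, so its members have targets within $u$ of one another at all $2n$ points.

For a cell, let $J$ be the set of positions at which some member has $Z_h>2u$. Every member has $Z_h>u$ on $J$. The joint event above therefore requires a cell with $|J|\ge4L$ such that at most $|J|/4$ of these positions fall in the first sample. This count has mean $|J|/2$ and depends on at most $|J|$ swaps. By Hoeffding's inequality, the probability for one cell is at most $e^{-|J|/8}\le e^{-L/2}$. Thus $\mathbb P(\mathcal E)\le2e^{\Lambda-L/2}\le\delta/2$. ∎

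### Proof of Theorem 2

Part (i) follows from Propositions 1 and 2. For (ii), take $d$ points and sets as in Definition 3.

*Two priors.* Each point has at least one of three types:

1. $\mathrm{osc}(A_i)\ge\gamma/3$;
2. $\mathrm{osc}(A_i')\ge\gamma/3$;
3. $|T\theta-T\theta'|\ge\gamma/3$ for all $\theta\in A_i$ and $\theta'\in A_i'$.

Keep $d'\ge d/3$ points of one type, and let $X$ be uniform on them. At each point we define finitely supported random pairs $(\theta_i^b,P_i^b)$, $b\in\{0,1\}$, with $P_i^b\in\mathcal P_{\theta_i^b}$ and

$$\mathrm{TV}(\mathbb EP_i^0,\mathbb EP_i^1)\le\eta.$$

They will admit a coupling under which $|T\theta_i^0-T\theta_i^1|\ge\gamma/3$ always.

For type 3, use mixtures attaining $\Delta(A_i,A_i')$, with any coupling. For types 1 and 2, fix two parameters of the relevant set whose targets differ by at least $\gamma/3$, and one law for each. Assign one of them to $b=0$ uniformly at random, and the other to $b=1$.

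In world $b$, draw the pairs $(\theta_i^b,P_i^b)$ independently over $i$. As fixed functions of these draws, choose $h^b\in\mathcal H$ with $\rho(h^b(x_i),\theta_i^b)\le\eta$ for all $i$, and laws $Q_i^b\in\mathcal P_{h^b(x_i)}$ within total variation $\eta$ of $P_i^b$. This defines a random DGP.

*Coupling the samples.* Use the same inputs in both worlds, and proceed independently across points. At an unobserved point, use the coupling above. At an observed point, draw the first provisional responses from a maximal coupling of $\mathbb EP_i^0$ and $\mathbb EP_i^1$. Then, in each world, draw $(\theta_i^b,P_i^b)$ from its conditional law given that response, and draw any further provisional responses independently from $P_i^b$.

In each world, the parameters now have the correct prior and are independent of the inputs. Given the parameters and inputs, the provisional responses are independent with laws $P_i^b$. Convert each to a response with law $Q_i^b$ by maximal coupling.

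The expected number of positions at which the two final samples differ is at most

$$\binom n2\frac1{d'}+\eta n+2\eta n\le\frac{k+1}2.$$

By Markov's inequality, they differ in at most $k$ positions with probability at least $1/2$.

*The adversary.* In world 0 the adversary does nothing. In world 1 it simulates the sample of world 0 from the conditional law under the coupling, and substitutes it whenever this is within budget. With probability at least $1/2$, the estimator sees the same data in both worlds. With shared internal randomness it then returns the same function.

Since $n\le d'/2$, at least half of the points are unobserved. At each of them, $|Th^0-Th^1|\ge\gamma/3-2\eta\ge\gamma/6$. So, in one of the worlds, a common output errs by at least $\gamma/12$ on mass at least $1/4$. The two failure probabilities sum to at least $1/2$, and averaging over the prior yields a fixed DGP as claimed. ∎

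### Proof of Theorem 1

*(c) ⇒ (a).* Decreasing $\eta$ cannot increase $\mathrm{cd}(\gamma,\eta)$, so Theorem 2(i) applies for every $\gamma$, with $k=0$. Since $T$ is bounded, the squared error is at most $16\gamma^2+o(1)$ with probability $1-\delta$, uniformly over DGPs.

*(a) ⇒ (c).* Suppose $\mathrm{cd}(\gamma,\eta)=\infty$ for all $\eta$. For any $n$, apply Theorem 2(ii) with $k=0$, $d=6n^2$ and $\eta=\min(\gamma,1/n)/12$. The squared error is at least $\gamma^2/576$ with probability at least $1/4$.

*(c) ⇒ (b).* Suppose $(A,A')$ violates (b), and take two points of $A\cup A'$ with target gap $\gamma>0$. For each $\eta$, there are finite subsets of $A$ and $A'$ that together contain these points and have $\Delta\le\eta$. They are realized on arbitrarily many common points, so $\mathrm{cd}(\gamma,\eta)=\infty$.

*(b) ⇒ (c).* Suppose $\mathrm{cd}(\gamma,1/j)=\infty$ for all $j$. Pairs of nonempty closed subsets of $\Theta$ form a compact space in the Hausdorff metric. A sufficiently long witness for Definition 3 therefore has $j$ points whose pairs all lie within $1/j$ of one of them, say $(A^j,A'^j)$.

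Both constant sequences given by this pair are $2/j$-realized on those $j$ points. Any subsequential limit $(A,A')$ is then jointly shattered. By continuity, $\Delta(A,A')=0$ and $\mathrm{osc}(A\cup A')\ge\gamma$, so (b) fails. ∎

### Proof of Theorem 3

**Part (i).** We construct a separating cover with $r=4$. Round means and variances to grids in $[-1,1]$ and $[m,M]$, with error at most $\omega=\gamma/20$. A pair of hypotheses gives a label $(\mu,v,\mu',v')$ at each point, from an alphabet of size at most $(C(1+M)/\gamma)^4$.

Forbid the following sets, together with their mirror images under exchange of primed and unprimed entries:

- (F1) two labels whose $v$-entries differ by at least $3\gamma$;
- (F2) at most four labels, among which there are $\mu$-entries $a<b$, a $\mu'$-entry $c$ with $(c-a)(b-c)\ge2\gamma$, and a label with $|v-v'|\ge2\gamma$.

*Cube dimension.* A cube with all sides of type (F1) has dimension at most $\mathrm{fat}_\gamma(\mathcal G)$.

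For a cube with all sides of type (F2), $\mathcal F$ shatters its points at levels $a_i+\omega$ and $b_i-\omega$. Selecting a label with $\mu'$-entry $c_i$ at every point gives a function $f_0\in\mathcal F$. Both $c_i-a_i$ and $b_i-c_i$ are at most $2$, and hence at least $\gamma$. Therefore

$$(f_0(x_i)-a_i-\omega)(b_i-\omega-f_0(x_i))\ge(0.9)^2\cdot2\gamma\ge\gamma.$$

Selecting a label with $|v-v'|\ge2\gamma$ at every point gives $g,g'$ as in Definition 4. So such a cube has dimension at most $\mathrm{md}_\gamma$.

Splitting an arbitrary cube by type bounds its dimension by $2D_\gamma$. On at most $2n$ points, Lemma 3 gives at most $e^\Lambda$ boxes, where

$$\Lambda=CD_\gamma\ell^2,\qquad\ell=\log\big(2+n(1+M)/\gamma\big).$$

*Tests.* Form a rectangle from each box by projection, as in Proposition 1. Put $i\in I$ if some $v$-entry and some $v'$-entry of $R_i$ differ by more than $9\gamma$. Outside $I$, the true variances differ by at most $10\gamma$.

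Let $i\in I$, and suppose the $v'$-entry is the larger one. In the other case, exchange the roles and negate the test. Let $\bar v$ be the largest $v$-entry of $R_i$. By (F1) and its mirror image, all $v'$-entries exceed $\bar v+3\gamma$.

Let $a,b$ be the smallest and largest $\mu$-entries, and set $q(y)=(y-a)(y-b)$. Then $q\le0$ at all $\mu$-entries. By (F2), $q>-2\gamma$ at all $\mu'$-entries.

A law with mean $\mu$ and variance $v$ has $\mathbb Eq(Y)=v+q(\mu)$, and rounding changes this expression by at most $5\omega=\gamma/4$. Thus $\mathbb Eq(Y)\le\bar v+\gamma/4$ under $H$, and $\mathbb Eq(Y)\ge\bar v+3\gamma/4$ under $H'$. The range of $q$ on $[-B,B]$ has length at most $(B+1)^2$. The functions

$$\phi_i=\frac{q-\bar v-\gamma/2}{(B+1)^2}$$

therefore give a separating cover with $u=10\gamma$ and $\lambda=\gamma/(4(B+1)^2)$.

*Combining scales.* Run elimination with $k=0$ at every scale $\gamma_j=2^j\gamma\le M$, $j\ge0$. There are $N\le C\ell$ scales, and each is given failure probability $\delta/N$. With probability at least $1-\delta$, the truth survives them all. Return the variance $\hat v$ of a common survivor.

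Since $D_{\gamma_j}\le D_\gamma$, Proposition 2 shows that $Z=|\hat v-v^\star|$ satisfies, for all $j$,

$$\mathbb P_X(Z>20\gamma_j)\le\frac{C(1+M)^2\big(D_\gamma\ell^2+\log(4N/\delta)\big)}{\gamma_j^2\,n}.$$

As $Z\le M$, we have $Z^2\le400\gamma^2+\sum_j(40\gamma_j)^2\,\mathbf 1\{Z>20\gamma_j\}$. Taking expectations proves (i).

**Part (ii).** Sufficiency follows from (i). For necessity we show that condition (c) of Theorem 1 fails whenever some $D_\gamma$ is infinite.

*Infinite fat-shattering dimension.* Suppose $\mathrm{fat}_\gamma(\mathcal G)=\infty$. Apply Lemma 4(a) to $\mathcal G$ with $\omega\le\gamma/2$ arbitrarily small. Fix $f\in\mathcal F$ and take $A_i=A_i'=\{f(x_i)\}\times\{a',b'\}$. This gives $\mathrm{cd}(\gamma,\eta)=\infty$ for all $\eta$. The argument holds for arbitrary classes and in both noise models.

It remains to treat $\mathrm{md}_\gamma=\infty$. Take arbitrarily large witnesses for Definition 4.

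*Convex classes.* Put $g''=g+(\gamma/M)(g'-g)\in\mathcal G$, and let $e_i=|g''(x_i)-g(x_i)|\in[\gamma^2/M,\gamma]$. Let $c_i=(a_i+b_i)/2$. Since $b_i-a_i\ge2\sqrt\gamma$, the numbers $c_i\pm\sqrt{e_i}$ lie in $[a_i,b_i]$.

Let $A_i$ have variance $g(x_i)$, and let $A_i'$ have variance $g''(x_i)$. Give the set with the smaller variance the two means $c_i\pm\sqrt{e_i}$, and give the other the single mean $c_i$. By Lemma 4(b), both sequences are realized exactly. An equal mixture over the two-point set has mean $c_i$ and the larger variance, so $\Delta(A_i,A_i')=0$. Hence $\mathrm{cd}(\gamma^2/M,\eta)=\infty$ for all $\eta$.

*Classes containing the constants.* Take $\omega\le\gamma/10$ arbitrarily small. Pass to a large subset on which $f_0$ is within $\omega$ of a constant $c$, and apply Lemma 4(a) to $\mathcal F$. Both factors in Definition 4 are at least $\gamma/2$, so

$$e=(c-a')(b'-c)\in[\gamma/3,1].$$

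Take $A_i=\{a',b'\}\times\{m\}$ and $A_i'=\{(c,m+e)\}$. Both sequences are realized to within Euclidean distance $\omega$. A mixture over $A_i$ with mean $c$ has variance $m+e$, so $\Delta(A_i,A_i')=0$. Hence $\mathrm{cd}(\gamma/3,\eta)=\infty$ for all $\eta$.

**Part (iii).** Definition 4 forces $b_i-a_i\ge2\sqrt\gamma$, which gives one inequality. Conversely, given shattering with these gaps, Lemma 4(b) supplies $f_0\in\mathcal F$ with $f_0(x_i)=(a_i+b_i)/2$, and this function satisfies Definition 4. ∎

### Proof of Theorem 4

Necessity of finite fat-shattering dimension was shown in the proof of Theorem 3(ii).

Suppose that $U$ is unbounded and $\mathrm{fat}_\gamma(\mathcal G)<\infty$ for all $\gamma$. Let $(A,A')$ be jointly shattered with $\Delta(A,A')=0$. The variance is constant on each of $A$ and $A'$, since otherwise $\mathcal G$ would shatter arbitrarily many points at a fixed scale. Call the two values $s^2$ and $t^2$, and suppose $0<s<t$.

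Write $S(u)=\mathbb P(|U|>u)$. Means lie in $[-1,1]$, so the event $\{|Y|>tu-1\}$ has probability at least $S(u)$ on $\mathcal M(A')$ and at most $S((tu-2)/s)$ on $\mathcal M(A)$. Since $\Delta(A,A')=0$,

$$S(u)\le S\big((tu-2)/s\big)\qquad\text{for all }u.$$

Fix $1<\kappa<t/s$. For all large $u$ we obtain $S(u)\le S(\kappa u)$, and iterating gives $S(u)=0$. This contradicts unboundedness. Hence $s=t$, and Theorem 1(b) holds.

For bounded $U$, let $s^2\ne t^2$ be two constants in $\mathcal G$. The sets $A=[-1,1]\times\{s^2\}$ and $A'=[-1,1]\times\{t^2\}$ are jointly shattered. Let $U'$ be an independent copy of $U$. The law of $sU+tU'$ is a mixture over $A$ with random mean $tU'$, and also a mixture over $A'$ with random mean $sU$.

Rounding these means to finer and finer grids gives finite mixtures that converge to this law in total variation. Thus $\Delta(A,A')=0$, and Theorem 1(b) fails. ∎
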